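# Optimal covariance estimation and Cramér–von Mises tests for associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strictly stationary associated sequences of uniform variables with $\mathrm{Cov}(X_0,X_k)\le Kk^{-a}$, and determine how well the limit of their empirical process can be estimated from $n$ observations. For $a>4/3$, the minimax mean integrated square error for the limit covariance function is $n^{-2\kappa+o(1)}$, where $\kappa=\min\{3a/4-1,\,(a-1)/(a+1),\,(a-1)/(2a-1)\}$. This exponent is attained by thresholding groups of lags. No sum of empirical covariances with deterministic lag weights attains it. For $a>3/2$, we also find the minimax exponent for estimating the limit law of the Cramér–von Mises statistic in Wasserstein distance, and obtain a test with the correct asymptotic level. The thresholds $4/3$ and $3/2$ for uniformly consistent estimation are sharp.

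## 1 Introduction

Let $X_i$, $i\in\mathbb Z$, be a strictly stationary sequence of variables uniformly distributed on $[0,1]$, with empirical process

$$Z_n(t)=\frac1{\sqrt n}\sum_{i=1}^n\left(I_{[0,t]}(X_i)-t\right).$$

Tests of fit to a given continuous distribution reduce to this case. Two classical statistics are that of Cramér–von Mises, $\omega_n^2=\int Z_n^2$, and that of Watson [22], $\int Z_n^2-(\int Z_n)^2$. Under weak dependence their limit laws are determined by

$$\Gamma(s,t)=\sum_{k\in\mathbb Z}\varphi_k(s,t),\qquad \varphi_k(s,t)=\mathrm{Cov}\left(I_{[0,s]}(X_0),I_{[0,t]}(X_k)\right).$$

The null hypothesis does not specify $\Gamma$, so critical values have to be estimated.

We suppose the sequence associated in the sense of Esary, Proschan, Walkup [6]: bounded coordinatewise nondecreasing functions of finitely many $X_i$ have nonnegative covariance. Then $\varphi_k\ge0$ and $\iint\varphi_k=c_k:=\mathrm{Cov}(X_0,X_k)$. For $a>1$ and $K>0$, let $\mathcal P(a,K)$ be the class of these sequences with $c_k\le Kk^{-a}$ for all $k\ge1$.

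Convergence of $Z_n$ in $\mathrm D[0,1]$ was studied by Yu [23], Shao, Yu [20] and Louhichi [14], the last requiring $a>4$. For $L^2[0,1]$ see Oliveira, Suquet [17] and Morel, Suquet [15], and for sharp bounds on $\varphi_k$ see Demichev [4]. The estimation problem was raised by Henriques, Oliveira [8]. They introduced

$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}\left(I_{[0,s]}(X_i)I_{[0,t]}(X_{i+k})-st\right)$$

and proved that, for a fixed lag and $a>3$, its mean integrated square error (MISE) is $O(n^{-1})$. In [9, 10] they obtained almost sure rates for truncated sums of these estimators. Related work includes the block estimator of a scalar variance of Peligrad, Suresh [18] and, under other dependence conditions, the lag window estimators of Berkes, Horváth, Rice [1]. These results do not identify the best possible MISE for $\Gamma$ under association.

We prove that, for $a>4/3$,

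$$\inf_{\widetilde\Gamma}\sup_{\mathcal P(a,K)}\mathrm E\|\widetilde\Gamma-\Gamma\|_2^2=n^{-2\kappa(a)+o(1)},\qquad
\kappa(a)=\begin{cases}3a/4-1,&a\le5/3,\\ (a-1)/(a+1),&5/3\le a\le2,\\ (a-1)/(2a-1),&a\ge2.\end{cases}\tag{1}$$

In each range $\kappa$ is the smallest of the three expressions. The last is the familiar exponent of spectral estimation. The second is caused by rare long excursions, and the first by dependence on the time scale $n$ confined to a short interval of values. Sums of the $\widehat\varphi_{k,n}$ with deterministic lag weights are slower by a power of $n$ for every $a>4/3$. At $a=2$, for instance, their worst MISE is at least of order $n^{-1/2}$, while the optimal one is $n^{-2/3+o(1)}$.

For $a>3/2$ the statistic $\omega_n^2$ has a limit law $\nu$. The mean of $\nu$ is the trace of $\Gamma$, which the $L^2$ norm does not control, so it needs its own estimator. Let $W_1$ be the Wasserstein distance, that is, the absolute error of the critical value integrated over all levels. We prove that

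$$\inf_{\widetilde\nu}\sup_{\mathcal P(a,K)}\mathrm E\,W_1(\widetilde\nu,\nu)=n^{-\kappa^*(a)+o(1)},\qquad \kappa^*(a)=\min\left\{\frac{2a}3-1,\frac{a-1}{2a-1}\right\}.\tag{2}$$

We now define the estimator of $\Gamma$. Discarding at most half of the sample, suppose that $n$ is a power of two. For a power of two $L\le n$, put

$$S_{L,r}(t)=\sum_{i=(r-1)L+1}^{rL}\left(I_{[0,t]}(X_i)-t\right),\qquad \widehat G_L(s,t)=\frac1n\sum_{r=1}^{n/L}S_{L,r}(s)S_{L,r}(t),$$

$$\widehat H_L=2\widehat G_{2L}-\widehat G_L,\qquad\widehat\Delta_L=\widehat H_{2L}-\widehat H_L.$$

Denote expectations by removing the hats. Then $G_L=\sum_k(1-|k|/L)_+\varphi_k$. Thus $H_L$ gives weight one to the lags $|k|\le L$, as in the flat-top window of Politis, Romano [19]. The function $\Delta_L$ involves only the lags $L<|k|<4L$, with weights in $[0,1]$. By association it belongs to

$$\mathcal C_L=\left\{f\in L^2([0,1]^2):f\ge0,\ \iint f\le6KL^{1-a}\right\}.$$

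The projection of $\widehat\Delta_L$ on $\mathcal C_L$ is $(\widehat\Delta_L-\tau_L)_+$, where $\tau_L\ge0$ is the least number that puts this function in $\mathcal C_L$. Let $L_0$ and $L_1$ be the largest powers of two not exceeding $n^{\kappa/(a-1)}$ and $\frac12n^{4\kappa/(3a-4)}$, respectively. Our estimator is

$$\widehat\Gamma_n=\widehat H_{L_0}+\sum_{L_0\le L<L_1}(\widehat\Delta_L-\tau_L)_+,\tag{3}$$

the sum running over powers of two.

Thresholding a signal with small $L^1$ norm is a classical idea, see Donoho, Johnstone [5]. The difficulty here is to control the noise, which is quadratic in discontinuous functions of the data, using only the numbers $c_k$. Section 2 contains the inequalities needed for this. Sections 3 and 4 prove the upper bounds in (1) and (2), and Section 5 proves the lower bounds.

Throughout, $b=\min(a,2)$, $n$ is large, and $c,C$ denote positive constants. We write $A\lesssim B$ if for every $\varepsilon>0$ we have $A\le C(a,K,\varepsilon)n^\varepsilon B$. In Sections 2 to 4 all block lengths are powers of two not exceeding $n$.

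## 2 Inequalities for block sums

Let $g$ be nondecreasing and Lipschitz on $[0,1]$. Call a function of several variables *$g$-Lipschitz* if moving one variable from $z$ to $z'$ changes it by at most $|g(z)-g(z')|$. Two such functions satisfy

$$\left|\mathrm{Cov}\left(F(X_i,i\in A),F'(X_j,j\in B)\right)\right|\le\sum_{i\in A,\,j\in B}\mathrm{Cov}(g(X_i),g(X_j)),\tag{4}$$

see Newman [16] or Theorem 1.5.3 in [3]. Put

$$u_g(k)=\sum_{l\ge k}\mathrm{Cov}(g(X_0),g(X_l))=\sum_{l\ge k}\iint g'(s)g'(t)\varphi_l(s,t)\,ds\,dt.\tag{5}$$

Let $T_1,\dots,T_m$ be the values of a $g$-Lipschitz function on consecutive blocks of length $k$. Using Cauchy–Schwarz for adjacent blocks and (4) for the others,

$$\mathrm{Var}(T_1+\dots+T_m)\le3m\left(\mathrm ET_1^2+ku_g(k)\right).\tag{6}$$

Let $T'$ be the sum of the $T_r$ of one parity, and $T^*$ the corresponding sum of independent copies. Applying (4) successively to sines and cosines gives Newman's inequality $|\mathrm Ee^{ivT'}-\mathrm Ee^{ivT^*}|\le4v^2mk\,u_g(k)$. Hence, if $\psi$ is a constant plus a Schwartz function,

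$$|\mathrm E\psi(T'/x)-\mathrm E\psi(T^*/x)|\le C_\psi\,x^{-2}mk\,u_g(k).\tag{7}$$

Write $S_L=S_{L,1}$ and $S_L[h]=\sum_{i=1}^L(h(X_i)-\mathrm Eh(X_i))$. The letters $I,J$ denote dyadic intervals, and $3I$ is the union of $I$ and its neighbours of the same length. Let $h_I$ be the symmetric tent of height one with base $I$. Let $\bar h_I$ be the trapezoid that equals one on $I$ and decreases to zero with slope $1/|I|$.

If $P_\delta$ averages over the dyadic intervals of length $\delta$, the Haar expansion of $S_L$ reads

$$P_1S_L=-S_L[\mathrm{id}],\qquad(P_{\delta/2}-P_\delta)S_L=\pm\tfrac12S_L[h_I]\ \text{ on the two halves of }I,\quad|I|=\delta.\tag{8}$$

The tents with $|I|=\delta$ form a *level* of width $\delta$. We count the identity function as one more level of width one, and also denote it by $h_I$, with $I=[0,1]$.

**Lemma 1** *For every $k$ with $c_k>0$ and every dyadic $\delta$,*

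$$\|\varphi_k\|_2\le Cc_k^{3/4}\log(1/c_k),\qquad\int_0^1\varphi_k(t,t)\,dt+\frac1\delta\sum_{|I|=\delta}\iint_{I\times I}\varphi_k\le Cc_k^{2/3}.$$

**Proof:** Let $d_{IJ}=\mathrm{Cov}(h_I(X_0),h_J(X_k))$. By (8), the Haar coefficients of $\varphi_k$ are bounded by $(|I||J|)^{1/2}|d_{IJ}|$. Hoeffding's identity, applied to tents and to trapezoids, gives

$$|I||J||d_{IJ}|\le4\iint_{I\times J}\varphi_k,\qquad\mathrm P(X_0\in I,X_k\in J)\le4|I||J|+\frac1{|I||J|}\iint_{3I\times3J}\varphi_k.$$

We also have $|d_{IJ}|\le\mathrm P(X_0\in I,X_k\in J)+|I||J|$. It follows that $|d_{IJ}|\le C\sqrt{c_k}$. Indeed, if $|I||J|\ge\sqrt{c_k}$ use the first displayed inequality. Otherwise apply the second to a dyadic rectangle containing $I\times J$ with area of order $\sqrt{c_k}$.

For levels of widths $\delta,\rho$, we have $\sum|I||J||d_{IJ}|\le\min(4c_k,2\delta\rho)$. Summing over pairs of levels yields $\|\varphi_k\|_2^2\le C\sqrt{c_k}\,c_k\log^2(1/c_k)$.

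Using squares of side about $c_k^{1/3}$ in the same way, we find that $\sum_{|I|=\delta}\delta|d_{II}|$ is at most $C\delta c_k^{1/3}$ for $\delta\le c_k^{1/3}$. It is always at most $4c_k/\delta$. So the diagonal Haar coefficients have absolute sum at most $Cc_k^{2/3}$. Both terms in the second assertion are sums of these coefficients. ■

The next lemma extends (6) to maxima. Its splitting argument is in the spirit of Hoffmann-Jørgensen [11].

**Lemma 2** *Consider at most $n^8$ functions of $k$ variables, indexed by $\theta$, all $g$-Lipschitz and bounded by $n^2$. Let $T_{r,\theta}$ be their values on the $r$th block of length $k$. If $m\le n/k$ is a power of two, then*

$$\mathrm E\max_\theta\Big|\sum_{r=1}^m(T_{r,\theta}-\mathrm ET_{r,\theta})\Big|^2\lesssim m\Big(\mathrm E\max_\theta T_{1,\theta}^2+ku_g(k)\Big)+1.$$

**Proof:** Center the variables and put $B=\mathrm E\max_\theta T_{1,\theta}^2+ku_g(k)+1/n$. Let $\pi(m,M,x)$ be the largest value of $\mathrm P(\max_\theta|\sum_{r\le m}T_{r,\theta}|>x)$ over subfamilies with at most $M$ members. Given $\varepsilon>0$, we prove by induction on $m$ that

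$$\pi(m,M,x)\le\Pi:=Q(mM)^\varepsilon mBx^{-2},$$

with $Q=Q(\varepsilon)$. Integrating this against $2x\,dx$ over $\sqrt{mB}\le x\le2n^3$ then proves the lemma.

Let $R$ be a power of two and $D$ an integer, both to be chosen. For $m<R$, Chebyshev's inequality suffices if $Q\ge R$. Otherwise cut the sum into $R$ equal consecutive parts $Y_{r,\theta}$ and put $z=x/(4R)$. If the sum exceeds $x$ in modulus, either some $|Y_{r,\theta}|$ exceeds $x/4$, or at least three exceed $2z$. In the second case two of these three are not adjacent. The first case has probability at most

$$R\pi(m/R,M,x/4)\le16R^{-\varepsilon}\Pi.$$

Let $N_r$ count the $\theta$ with $|Y_{r,\theta}|>z$. If $M>D$, a random sample of $\lceil M/D\rceil$ indices meets any given set of more than $D$ indices with probability at least $1/2$. Therefore

$$\mathrm P(N_r>D)\le32R(2/D)^\varepsilon\Pi$$

by the induction hypothesis. For $M\le D$ this bound is trivial.

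Put $\chi_{r,\theta}=\min(1,(|Y_{r,\theta}|/z-1)_+)$. Let $\chi_r^*$ be the $(D+1)$th largest of these numbers, or zero if there are at most $D$ of them, and set $f_{r,\theta}=(\chi_{r,\theta}-\chi_r^*)_+$. For each $r$, at most $D$ of the $f_{r,\theta}$ are nonzero at any point. So $\sum_\theta\pm f_{r,\theta}$ is $(4D/z)g$-Lipschitz for every choice of signs.

For nonadjacent $r,r'$, apply (4) to these sums, using the same independent random signs in both, and average over the signs. Together with (6), this gives

$$\mathrm E\sum_\theta f_{r,\theta}f_{r',\theta}\le D\max_\theta\mathrm P(|Y_{r,\theta}|>z)+(4D/z)^2mB\le19D^2mBz^{-2}.$$

In the second case, if all $N_r\le D$, the sum on the left is at least one for some nonadjacent pair. Altogether

$$\pi(m,M,x)\le\left(16R^{-\varepsilon}+32R^2(2/D)^\varepsilon+304R^4D^2/Q\right)\Pi.$$

Choose $R$, then $D$, then $Q$ large. ■

For a single Lipschitz function, fourth moment bounds go back to Birkel [2]. We need a bound for a whole level that does not deteriorate with its width.

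**Lemma 3** *Let $V(L)$ be the supremum of $\sum_{|I|=\delta}\mathrm ES_L[f_I]^4$ over all dyadic $\delta$ and all $(2/\delta)$-Lipschitz functions $f_I:[0,1]\to[0,1]$ vanishing outside $3I$. Then $V(L)\le C_\varepsilon L^{4-b+\varepsilon}$ for every $\varepsilon>0$.*

**Proof:** Define $V_0(L)$ in the same way, with $\min(|S_L[f_I]|,L\delta)$ in place of $S_L[f_I]$. If $g_I'=2/\delta$ on $3I$ and zero elsewhere, then (5) gives

$$\sum_{|I|=\delta}u_{g_I}(k)\le C\delta^{-2}k^{1-b}.\tag{9}$$

Split $S_L[f_I]$ into odd and even blocks of length $k\le L/2$. Apply (7) with $x=L\delta$ and $\psi(z)=(1-e^{-z^2})^2$, which lies between $c\min(z^4,1)$ and $z^4$. A sum of $m$ independent centered copies of $T$ has fourth moment at most $3m^2\mathrm ET^4$. Hence

$$V_0(L)\le C\left((L/k)^2V(k)+L^3k^{1-b}\right).\tag{10}$$

We remove the truncation by a Calderón–Zygmund stopping argument. Let $N(I)$ count the $i\le L$ with $X_i\in I$, and call $I$ crowded if $N(I)>4L|I|$. If $|S_L[f_I]|>12L\delta$, the most populated interval $J$ of length $\delta$ in $3I$ is crowded, and $|S_L[f_I]|\le3N(J)$.

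Every crowded interval lies in a maximal crowded dyadic interval $J'\ne[0,1]$. For this interval, $N(J')\le8L|J'|$ and $S_L[\bar h_{J'}]\ge2L|J'|$. Consequently

$$\sum_{J\text{ crowded},\,|J|=\delta}N(J)^4\le8^4\sum_{J'}\min\left(|S_L[\bar h_{J'}]|,L|J'|\right)^4,$$

where the last sum may be extended to all dyadic intervals. Those shorter than $1/L$ contribute at most $CL$. Thus $V(L)\le C\log(2L)V_0(L)+CL$.

Let $\beta$ be the infimum of the exponents $\beta'$ for which $V(L)=O(L^{\beta'})$ uniformly over $\mathcal P(a,K)$. It is finite, since $V(L)\le6L^4$. Taking $k$ of order $L^{1-\eta}$ in (10), we get for every $0<\eta<1$

$$\beta\le\max\{\beta-\eta(\beta-2),\ 4-b+\eta(b-1)\}.$$

As $4-b\ge2$, this forces $\beta\le4-b$. ■

**Lemma 4** *Consider a level of width $\rho$, and let $0<y\le\min(L,16L\rho)$ and $\eta>0$. There is a deterministic set $\mathcal E$ of its intervals such that, with constants depending also on $\eta$,*

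$$\#\mathcal E\lesssim n^{4\eta}L^2y^{-2-b}\rho^{b-2},\qquad\sum_{J\notin\mathcal E}\mathrm P(|S_L[h_J]|>y/2)\lesssim\frac{L^{3-b}}{\rho y^3}.$$

**Proof:** If $y<32\rho$, take $\mathcal E$ empty and bound each probability by one. Otherwise choose a power of two $k$ with $y/(64\rho)<k\le y/(32\rho)$, so that $k\le L/2$. Put

$$\mathcal E=\left\{J:(L/k)\,\mathrm ES_k[h_J]^2>n^{-2\eta}y^2\right\}.$$

Then $\#\mathcal E\le n^{4\eta}y^{-4}(L/k)^2V(k)$, which gives the first assertion.

The inequality of Fuk, Nagaev [7] states that, for independent centered $T_r$ with total variance $v$, and for $p\ge1$ and $z>0$,

$$\mathrm P\Big(\Big|\sum T_r\Big|>z\Big)\le\sum\mathrm P(|T_r|>z/p)+2(epv/z^2)^p.$$

Split $S_L[h_J]$ into odd and even blocks of length $k$. Apply (7) at scale $y$, with $0\le\psi\le1$ vanishing on $[-1/8,1/8]$ and equal to one outside $[-1/4,1/4]$. Then use the inequality above with $2\eta p\ge3$. By (9), the sum in the statement is at most

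$$C\left(\frac Lk\frac{V(k)}{y^4}+\frac1{\rho n^3}+\frac{Lk^{1-b}}{\rho^2y^2}\right)\lesssim\frac{Lk^{2-b}}{\rho y^3}\le\frac{L^{3-b}}{\rho y^3}.\qquad■$$

## 3 Convergence of the estimator

After thresholding, only the largest values of the noise matter. We measure them by the norm

$$\|f\|_{(\sigma)}=\sup\left\{\Big(\iint_Af^2\Big)^{1/2}:A\subset[0,1]^2,\ |A|\le\sigma\right\}.$$

**Theorem 1** *Let $a>4/3$. Uniformly over $\mathcal P(a,K)$, $L\le n$ and $n^{-2a}\le\sigma\le1$,*

$$\mathrm E\|\widehat G_L-G_L\|_{(\sigma)}^2\lesssim\frac{\sigma L^{3-b}}n+\sigma^{1/3}B_L+\frac1n,$$

*where $B_L=L^{2-4a/3}(L/n)^{\min(2a/5,\,2/3)}$ if $a<2$, and $B_L=L^{5/6}/n$ if $a\ge2$.*

**Proof:** We decompose the error by location and amplitude, and then study each piece on a random grid.

*Step 1: Reduction to matrices.* Since $\|S_L-P_\delta S_L\|_2\le2L\sqrt\delta$, replacing every $S_{L,r}$ by $P_{n^{-4}}S_{L,r}$ changes $\widehat G_L$ by at most $4/n$ in $L^2$. Expand these projections into $O(\log n)$ levels by (8).

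Let $w(z)=\min(1,(2-|z|)_+)$ and $\phi_x(z)=z\,(w(z/(2x))-w(z/x))$. The functions $\phi_x$ are uniformly Lipschitz and vanish unless $x<|z|<4x$. For $|z|\le L$,

$$z=zw(nz)+\sum_x\phi_x(z),$$

with $x$ running over the powers of two in $[1/n,L]$. The first term is at most $2/n$ in modulus, so the products containing it contribute $\lesssim1/n$ to the norm.

There remain $O(\log^4n)$ pieces. Fix levels of widths $\delta,\rho$ and amplitudes $x,y$. Let $U_r^I$ and $V_r^J$ be the centered sums of $h_I$ and $h_J$ over the $r$th block of length $L$. It suffices to prove the bound for the function $\xi$ equal on $I\times J$ to

$$\xi_{IJ}=\frac1n\sum_{r=1}^{n/L}\left(F_r^{IJ}-\mathrm EF_r^{IJ}\right),\qquad F_r^{IJ}=\phi_x(U_r^I)\phi_y(V_r^J).$$

*Step 2: Random grids.* We count large entries by subsampling, a device used in another setting by Indyk, Woodruff [12]. Fix dyadic $\alpha\in[\delta,1]$ and $\alpha'\in[\rho,1]$. Form a set $\mathcal I$ by keeping each $I$ with probability $\delta/\alpha$, and a set $\mathcal J$ by keeping each $J$ with probability $\rho/\alpha'$. All choices are independent of each other and of the data. Write $\mathrm E^\circ$ for expectation over the grid.

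We shall prove that, for a set $\mathcal G$ of grids of probability at least $3/4$,

$$\mathrm E\max_{\mathcal I\times\mathcal J}\xi_{IJ}^2\lesssim\Phi(\alpha\alpha'),\qquad\Phi(v)=L^{3-b}/n+v^{-2/3}B_L.\tag{11}$$

To see that this suffices, take in each row the $(\alpha'/\rho)$th largest $|\xi_{IJ}|$, and let $\xi^*(\alpha,\alpha')$ be the $(\alpha/\delta)$th largest of these numbers. Given the data, the grid contains an entry of modulus at least $\xi^*(\alpha,\alpha')$ with probability at least $(1-e^{-1})^2>3/8$. Therefore

$$\xi^*(\alpha,\alpha')^2\le8\,\mathrm E^\circ\Big(I_{\mathcal G}\max_{\mathcal I\times\mathcal J}\xi_{IJ}^2\Big),$$

and $\mathrm E\xi^*(\alpha,\alpha')^2\lesssim\Phi(\alpha\alpha')$. Extend $\xi^*$ to smaller arguments by replacing them with $\max(\alpha,\delta)$ and $\max(\alpha',\rho)$. The bound remains true because $\Phi$ decreases.

If $|A|\le\sigma$, the points $s$ whose section $A_s$ has length greater than $\alpha'$ form a set of measure at most $\sigma/\alpha'$. Rearranging first in $t$ and then in $s$, we get

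$$\|\xi\|_{(\sigma)}^2\le\sum_{\alpha\alpha'\le\sigma}\alpha\alpha'\,\xi^*(\alpha,\alpha')^2,$$

the sum running over all dyadic $\alpha,\alpha'\le1$. Its expectation is $\lesssim\log(2/\sigma)\,\sigma\Phi(\sigma)$, as required.

It remains to prove (11). By symmetry between rows and columns we may suppose that

$$\frac{x^2}{\rho\alpha'}\le\frac{y^2}{\delta\alpha}.\tag{12}$$

Below we bound the $\mathrm E^\circ$-means of at most seven nonnegative functions of the grid. We take $\mathcal G$ to be the event that none of them exceeds 100 times its mean, with one further event of probability at most $1/8$ removed in Step 3.

*Step 3: Smooth majorants.* If $x\le16L\delta$, put $I'=I$ and $f_I=h_I$. Otherwise let $I'\supset I$ be dyadic with $x/(16L)<|I'|\le x/(8L)$, and put $f_I=\bar h_{I'}$. In both cases $|S_L[h_I]|>x$ implies $|S_L[f_I]|>3x/4$. Hence

$$\chi=\max_{I\in\mathcal I}\min\left(1,(4|S_L[f_I]|/x-2)_+\right)$$

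dominates the indicator of $\{\max_{\mathcal I}|U_1^I|>x\}$. It is $g$-Lipschitz, where $g'=8/(x|I'|)$ on the union of the $3I'$, $I\in\mathcal I$, and $g'=0$ elsewhere.

We have $g'\le CL/x^2$. Each $I'$ is used with probability at most $|I'|/\alpha$, so $\mathrm E^\circ g'(s)^2\le CL/(\alpha x^3)$. Lemma 3 and (5) now give

$$\mathrm E\chi+Lu_g(L)\lesssim\frac{L^{4-b}}{x^4},\qquad\mathrm E^\circ Lu_g(L)\le C\frac{L^{3-b}}{\alpha x^3}.$$

If $x>16L\delta$, we also have $\mathrm E^\circ\mathrm E\chi\le C(|I'|/\alpha)V(L)x^{-4}\lesssim L^{3-b}/(\alpha x^3)$. So on $\mathcal G$,

$$\mathrm E\chi+Lu_g(L)\lesssim q:=\frac{L^{4-b}}{x^4}\times\begin{cases}1,&x\le16L\delta,\\ \min(1,x/(L\alpha)),&x>16L\delta.\end{cases}\tag{13}$$

Define $\chi'$ in the same way for the columns. Fix $\eta>0$. When $b<2$, call $y$ *small* if $y^{2+b}\le n^{6\eta}L^2(\alpha')^{b-2}$. We claim that the analogue of (13) holds with

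$$q'=\frac{L^{4-b}}{y^4}\times\begin{cases}1,&b=2\text{ or }y\text{ small},\\ \min(1,y/(L\alpha')),&\text{otherwise.}\end{cases}$$

The only new case is $b<2$, $y$ not small and $y\le16L\rho$. Take $\mathcal E$ from Lemma 4. As $\rho\le\alpha'$, the set $\mathcal J$ meets $\mathcal E$ with probability at most $(\rho/\alpha')\#\mathcal E\lesssim n^{-2\eta}$, which is below $1/8$ for large $n$. Remove this event. Then

$$\mathrm E\chi'\le\sum_{J\in\mathcal J\setminus\mathcal E}\mathrm P(|V_1^J|>y/2).$$

The $\mathrm E^\circ$-mean of this sum is $\lesssim L^{3-b}/(\alpha'y^3)$, which proves the claim.

Finally, Lemma 3 gives on $\mathcal G$

$$\sum_{I\in\mathcal I}\mathrm P(|U_1^I|>x)\lesssim p:=\frac{\delta L^{4-b}}{\alpha x^4}.$$

*Step 4: Grouping the blocks.* Define the deterministic numbers

$$\mu=(x/L)^2\min(p,q')\min(q,q'),\qquad\beta_k=k^{-b}/\alpha.$$

Let $k$ be the least power of two in $[L,n]$ with $\beta_k/\delta\le\min(\mu,\delta^2)$, or $k=n$ if there is none. Put $j=k/L$.

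The $F_r^{IJ}$ on the grid are $g$-Lipschitz for

$$g'=C\frac y\delta I_{\cup\mathcal I}+C\frac x\rho I_{\cup\mathcal J}.$$

By (5) and (12), $\mathrm E^\circ u_g(k)\le Cy^2k\beta_k/\delta$. Apply Lemma 2 to sums of $j$ consecutive terms. On $\mathcal G$ we obtain

$$n\,\mathrm E\max_{\mathcal I\times\mathcal J}\xi_{IJ}^2\lesssim A+I_{\{k<n\}}\,y^2k\frac{\beta_k}\delta+\frac1n,\qquad A=\frac1k\,\mathrm E\max_{\mathcal I\times\mathcal J}\Big(\sum_{r\le j}|F_r^{IJ}|\Big)^2.\tag{14}$$

For $k=n$ there is only one group, so no covariance term is needed. We bound $A$ in two ways.

First, let $N$ count the $r\le j$ for which both $\max_{\mathcal I}|U_r^I|>x$ and $\max_{\mathcal J}|V_r^J|>y$. Then $\mathrm EN\lesssim j\min(p,q')$. Let $\bar N$ be the sum over the first $j$ blocks of $\chi$ if $q\le q'$, and of $\chi'$ otherwise. By (6) and Step 3, both $\mathrm E\bar N$ and $\mathrm{Var}\,\bar N$ are $\lesssim j\min(q,q')$. Since $N\le\bar N$,

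$$N^2\le2N\,\mathrm E\bar N+4(\bar N-\mathrm E\bar N)^2.$$

Using $\sum_{r\le j}|F_r^{IJ}|\le16xyN$ and $x^2y^2\sqrt{qq'}\le L^{4-b}$, we get

$$A\lesssim y^2k\mu+L^{3-b}.\tag{15}$$

If $k=L$, then $N^2\le\bar N$, and simply $A\lesssim L^{3-b}$.

Second, since $h_I\ge0$, we have $\sum_{r\le j}|F_r^{IJ}|\le4y(S_k[h_I]+2k\delta)$. By Lemma 3, on $\mathcal G$ we have $\sum_{\mathcal I}\mathrm ES_k[h_I]^4\lesssim k^4\delta\beta_k$. Therefore

$$A\lesssim y^2k\left(\delta^2+(\delta\beta_k)^{1/2}\right).\tag{16}$$

Put

$$\Lambda=\min\left\{\mu,\ (\delta\beta_k)^{1/2},\ \beta_k/\delta\right\}.$$

If $k<n$, the definition of $k$ gives $\beta_k/\delta=\Lambda$. If $k>L$, it gives $\min(\mu,\delta^2)\le4\beta_k/\delta$. In that case $\mu\le C\Lambda$ when $\mu\le\delta^2$, and $\delta^2+(\delta\beta_k)^{1/2}\le C\Lambda$ when $\mu>\delta^2$. So in all cases (14)–(16) yield

$$n\,\mathrm E\max_{\mathcal I\times\mathcal J}\xi_{IJ}^2\lesssim L^{3-b}+y^2k\Lambda.\tag{17}$$

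*Step 5: The size of $\Lambda$.* We bound minima by weighted geometric means. The last two terms in $\Lambda$, together with $\delta\le\alpha$, give

$$\Lambda\le\beta_k^{2/3},\qquad\Lambda\le k^{-b/2}.\tag{18}$$

We claim that also

$$\Lambda\le C(q')^{2/3}\beta_L^{4/15}\beta_k^{2/5}.\tag{19}$$

If $x\le16L\delta$, then $\mu\le C(\delta q')^2$, so $\Lambda\le\mu^{1/3}(\beta_k/\delta)^{2/3}\le C(q'\beta_k)^{2/3}$. This implies (19) because $\beta_k\le\beta_L$. If $x>16L\delta$, then $x^7pq\le\delta L^7\beta_L^2$, whence

$$\mu\le(x/L)^2(pq)^{2/7}(q')^{10/7}\le(q')^{10/7}\delta^{2/7}\beta_L^{4/7}.$$

Thus $\Lambda\le\mu^{7/9}(\beta_k/\delta)^{2/9}\le(q')^{10/9}\beta_L^{4/9}\beta_k^{2/9}$. Combining this with the first bound in (18), with weights $3/5$ and $2/5$, proves (19).

If $b=2$, combine (19) and the first bound in (18) with weights $5/8$ and $3/8$. Since $y\le L$,

$$y^2k\Lambda\le Cy^2(q')^{5/12}L^{-1/3}\alpha^{-2/3}\le CL^{5/6}\alpha^{-2/3}.$$

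If $b<2$ and $y$ is not small, then $q'\le L^{3-b}/(\alpha'y^3)$. By (19) and $k\le n$,

$$y^2k\Lambda\le Cn(\alpha\alpha')^{-2/3}L^{2-4b/3}(L/n)^{2b/5}.$$

If $b<2$ and $y$ is small, put $\gamma=2(2-b)/(2+b)\le2/3$. The two bounds in (18), with weights $3\gamma/2$ and $1-3\gamma/2$, give $k\Lambda\le\alpha^{-\gamma}n^{\gamma/2}$. Writing $z=\alpha\alpha'L^{b/2}(L/n)^{1/2}$, we obtain

$$y^2k\Lambda\le n^{6\eta}L^{4/(2+b)}n^{\gamma/2}(\alpha\alpha')^{-\gamma}=n^{6\eta}L^{3-b}z^{-\gamma}\le n^{6\eta}L^{3-b}(1+z^{-2/3}).$$

Here $L^{3-b}z^{-2/3}=n(\alpha\alpha')^{-2/3}L^{2-4b/3}(L/n)^{2/3}$.

In each case (17) gives (11), up to the factor $n^{6\eta}$. Step 2 carries this factor to the final bound, and $\eta$ is arbitrary. ■

**Theorem 2** *For $a>4/3$ and $K>0$, the estimator (3) satisfies*

$$\sup_{\mathcal P(a,K)}\mathrm E\|\widehat\Gamma_n-\Gamma\|_2^2\lesssim n^{-2\kappa(a)}.$$

**Proof:** Put $e_n=n^{-\kappa}$. Both $L_0^{1-a}$ and $L_1^{1-3a/4}$ are of order $e_n$, and $2L_1\le n$. By Lemma 1,

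$$\|\Gamma-H_{L_1}\|_2\le\sum_{|k|>L_1}\|\varphi_k\|_2\lesssim e_n.$$

Fix $L_0\le L<L_1$. Let $\xi=\widehat\Delta_L-\Delta_L$, $f=(\widehat\Delta_L-\tau_L)_+-\Delta_L$ and $\sigma=(L_0/L)^{2a-2}$. Since $\Delta_L$ belongs to the convex set $\mathcal C_L$, we have $\|f\|_2^2\le\langle\xi,f\rangle$ and $\|f\|_1\le12KL^{1-a}$. Outside a set of measure $\sigma$ we have $|\xi|\le\sigma^{-1/2}\|\xi\|_{(\sigma)}$. Hence

$$\|f\|_2^2\le\|\xi\|_{(\sigma)}\left(\|f\|_2+\sigma^{-1/2}\|f\|_1\right),$$

and so $\|f\|_2^2\le C(\|\xi\|_{(\sigma)}^2+e_n^2)$. The error of $\widehat H_{L_0}$ is measured by the same norm, with $L=L_0$ and $\sigma=1$.

There are $O(\log n)$ terms in (3). By Theorem 1 it is therefore enough to check that

$$\sigma L^{3-b}/n+\sigma^{1/3}B_L\le Ce_n^2,\qquad L_0\le L\le L_1.$$

Suppose $a<2$. Then $L^{5-3a}\le Cne_n^4$: use $L\le n$ if $a\le5/3$, and $L\ge L_0$ otherwise. As $\sigma\le CL^{2-2a}e_n^{-2}$, this bounds the first term. For $a\ge5/3$, the cube of the second term is at most $CL^{10-6a}n^{-2}e_n^{-2}\le Ce_n^6$. For $a\le5/3$, it is at most

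$$Ce_n^{-2}n^{8-6a}(L/n)^{8-24a/5}\le Ce_n^6.$$

Suppose $a\ge2$. Then $e_n^2$ is of order $L_0/n$, $\sigma\le(L_0/L)^2$ and $L_1\le CL_0^2$. So $\sigma L\le L_0$ and $\sigma^{1/3}L^{5/6}\le L_0^{2/3}L^{1/6}\le CL_0$. ■

For convergence in probability, Lepski's method [13] removes the need to know $a$ and $K$. Replace $K$ by $\log n$ in $\mathcal C_L$, which does not affect Theorem 2. Given $\varepsilon>0$, take $4/3+\varepsilon=a_1<\dots<a_m$ such that the successive gaps between $\kappa(a_1),\dots,\kappa(a_m),1/2$ are at most $\varepsilon/2$. Let $\widehat\Gamma^{(i)}$ be the estimator for $a_i$. Select the largest $l$ for which

$$\|\widehat\Gamma^{(l)}-\widehat\Gamma^{(i)}\|_2\le2n^{-\kappa(a_i)+\varepsilon/2}\quad\text{for all }i<l.$$

If $a\ge a_1$, then with probability tending to one every $\widehat\Gamma^{(i)}$ with $a_i\le a$ has error at most $n^{-\kappa(a_i)+\varepsilon/2}$. On this event the selected estimator has error at most $3n^{-\kappa(a)+\varepsilon}$.

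## 4 The Cramér–von Mises test

Let $a>3/2$. For a kernel $f$ define

$$\mathrm{tr}\,f=\int_0^1f(t,t)\,dt,\qquad\mathrm{tr}_\delta f=\mathrm{tr}\,f-\frac1\delta\sum_{|I|=\delta}\iint_{I\times I}f.$$

By Lemma 1 and dominated convergence,

$$\sup_n\mathrm E\|Z_n-P_\delta Z_n\|_2^2\le\sum_k|\mathrm{tr}_\delta\varphi_k|\longrightarrow0\quad\text{as }\delta\to0.$$

Each $P_\delta Z_n$ is asymptotically gaussian. This follows from (8) and Newman's central limit theorem [16] for Lipschitz functions of a stationary associated sequence with summable covariances. So $Z_n$ converges in distribution in $L^2[0,1]$; see [15] for the general theory. Consequently $\omega_n^2$ converges in distribution to the law $\nu$ of

$$\mathrm{tr}\,\Gamma+\sum_j\lambda_j(\zeta_j^2-1),$$

where the $\lambda_j$ are the eigenvalues of $\Gamma$ and the $\zeta_j$ are independent standard gaussian variables.

To estimate the trace we discard, at long lags, the slowly varying part of the kernel. Let $L_*$ be the largest power of two not exceeding $n^{\kappa^*/(a-1)}$, and $\delta_L$ the largest not exceeding $(L_*/L)^{a-1}$. Put

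$$\widehat\theta_n=\mathrm{tr}\,\widehat H_{L_*}+\sum_{L_*\le L<n/2}\mathrm{tr}_{\delta_L}\widehat\Delta_L.$$

Let $\widehat\nu_n$ be the law, given the data, of $\widehat\theta_n+\sum_j\widehat\lambda_j(\zeta_j^2-1)$, where the $\widehat\lambda_j$ are the eigenvalues of the symmetric kernel $\widehat\Gamma_n$.

**Theorem 3** *For $a>3/2$ and $K>0$,*

$$\sup_{\mathcal P(a,K)}\mathrm E\,W_1(\widehat\nu_n,\nu)\lesssim n^{-\kappa^*(a)}.$$

*If $0<\gamma<1$ and $\widehat q_n$ is the $(1-\gamma)$-quantile of $\widehat\nu_n$, then $\mathrm P(\omega_n^2>\widehat q_n)\to\gamma$ for each sequence in $\mathcal P(a,K)$.*

**Proof:** Realize the two centered series as the double Wiener–Itô integrals of $\widehat\Gamma_n$ and $\Gamma$ with respect to one brownian motion independent of the data. This coupling gives

$$W_1(\widehat\nu_n,\nu)\le|\widehat\theta_n-\mathrm{tr}\,\Gamma|+\sqrt2\,\|\widehat\Gamma_n-\Gamma\|_2.$$

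As $\kappa^*\le\kappa$, Theorem 2 handles the second term. By Lemma 1 and $\Delta_L\in\mathcal C_L$,

$$|\mathrm E\widehat\theta_n-\mathrm{tr}\,\Gamma|\le Cn^{1-2a/3}+C\sum_{L_*\le L<n/2}\frac{L^{1-a}}{\delta_L}\lesssim n^{-\kappa^*}.$$

For the fluctuations, put $R_r=S_{L,r}-P_\delta S_{L,r}$, so that $\mathrm{tr}_\delta\widehat G_L=n^{-1}\sum_r\int R_r^2$. By (8), Lemma 3 and Minkowski's inequality,

$$\mathrm E\int R_r^4\lesssim\delta L^{4-b}.$$

For $T>0$, the variable $\int\min(R_r^2,T^2)$ is $4T$-Lipschitz in each observation. Its second moment is at most $\mathrm E\int R_r^4$. It differs from $\int R_r^2$ by a nonnegative variable of mean at most $T^{-2}\mathrm E\int R_r^4$. Using (6) with $T^2=\delta L^{2+a-b}$, we find

$$\mathrm E|\mathrm{tr}_\delta(\widehat G_L-G_L)|\lesssim(\delta L^{3-b}/n)^{1/2}+L^{1-a}.$$

The same argument applies to the full trace, with $\delta=1$ on the right.

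For $L\ge L_*$ we have $L^{1-a}\le Cn^{-\kappa^*}$ and

$$\delta_LL^{3-b}/n\le L_*^{a-1}L^{4-a-b}/n\le Cn^{-2\kappa^*}.$$

The last inequality follows from $L\le n$ and $\kappa^*=2a/3-1$ if $a\le2$, and from $L\ge L_*$ if $a\ge2$. Summing over $L$ proves the first assertion.

Since $\iint\Gamma\ge1/12$, some $\lambda_j$ is positive. So the distribution function of $\nu$ is continuous, and strictly increasing on $(0,\infty)$. Hence $\widehat q_n$ converges in probability to the corresponding quantile of $\nu$, and the second assertion follows. ■

The theorem holds for Watson's statistic as well. It is enough to replace $\widehat\Gamma_n$ by $(1-P_1)\widehat\Gamma_n(1-P_1)$ and $\widehat\theta_n$ by $\widehat\theta_n-\iint\widehat\Gamma_n$.

## 5 Lower bounds for the error criteria

All our examples come from one construction. Let $(\eta_i)$ be a centered stationary sequence with values in $\{-1,0,1\}$, whose terms are nondecreasing functions of independent variables. Write $\varrho_k=\mathrm E\eta_0\eta_k$. Choose $N$ disjoint dyadic intervals of length $\delta$, and attach to each such interval $I$ an independent copy $(\eta_i^I)$ of the sequence.

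Let the $U_i$ be independent uniform variables, independent of these copies. If $U_i$ falls in a chosen interval $I$ and $\eta_i^I=1$, let $X_i$ be its image under the increasing affine map of $I$ onto its upper half. If $\eta_i^I=-1$, use the lower half. In all other cases put $X_i=U_i$.

The $X_i$ are nondecreasing functions of independent variables, so they are associated [6]. With $\psi_I=\delta h_I/2$,

$$\mathrm P(X_i\le s\mid\eta)=s-\sum_I\eta_i^I\psi_I(s).$$

Thus the $X_i$ are uniform and, for $k\ne0$, $\varphi_k(s,t)=\varrho_k\Psi(s,t)$ with $\Psi(s,t)=\sum_I\psi_I(s)\psi_I(t)$. Moreover,

$$c_k=\varrho_kN\delta^4/16,\qquad\|\Psi\|_2=\sqrt N\,\delta^3/12,\qquad\mathrm{tr}\,\Psi=N\delta^3/12.\tag{20}$$

We shall use the gaussian moving average $Y_i^L=L^{-1/2}\sum_{l=0}^{L-1}\zeta_{i-l}$, whose correlations are $(1-|k|/L)_+$. Recall that the signs of two centered jointly gaussian variables with correlation $r\ge0$ have covariance $\frac2\pi\arcsin r$, which lies between $2r/\pi$ and $r$.

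**Theorem 4** *Let $a>1$ and $K>0$. There is $c>0$ such that, for all large $n$ and all estimators $\widetilde\Gamma,\widetilde\nu$ based on $X_1,\dots,X_n$,*

$$\sup\mathrm E\|\widetilde\Gamma-\Gamma\|_2^2\ge cn^{-2\kappa(a)},\qquad\sup\mathrm E\,W_1(\widetilde\nu,\nu)\ge cn^{-\kappa^*(a)},$$

*the suprema being over the finitely dependent sequences in $\mathcal P(a,K)$. In particular, uniformly consistent estimation in these losses is impossible for $a\le4/3$ and $a\le3/2$, respectively.*

**Proof:** We use Le Cam's two point bound [21]. If two sample laws are within total variation distance $1/2$ and their parameters are at distance $d$, then every estimator has mean error at least $d/4$ under one of them.

The distance $W_1$ between two limit laws is at least the difference of their means, which is the difference of the traces. So, for two choices of $(\eta_i)$ whose sums $\sum_{k\ne0}\varrho_k$ differ by $D$, the parameter distances are at least $D\|\Psi\|_2$ and $D\,\mathrm{tr}\,\Psi$.

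*Dependence beyond the sample.* Compare $\eta_i=\mathrm{sign}(Y_i^n)$ with $\eta_i=\mathrm{sign}(Y_i^n+Y_{i-3n}^n)$. The two gaussian correlation functions agree for $|k|\le2n$, so the samples have the same law. They both vanish for $|k|\ge4n$, and $D\ge cn$. By (20), both sequences belong to $\mathcal P(a,K)$ if $N\delta^4\le K(4n)^{-a}$.

With $N=1$ and $\delta$ of order $n^{-a/4}$, the kernels are at distance at least $cn^{1-3a/4}$. With $N=1/\delta$ and $\delta$ of order $n^{-a/3}$, the traces differ by at least $cn^{1-2a/3}$.

*Rare excursions.* Take $N=\delta=1$ and $L=\lfloor(\min(K,1)\,n)^{1/(a+1)}\rfloor$. Let $\xi_i,\xi_i'$ be independent Bernoulli variables with parameter $p=1/(16n)$. Compare $\eta_i=0$ with

$$\eta_i=\max_{0\le l<L}\xi_{i-l}-\max_{0\le l<L}\xi'_{i-l},$$

which is nondecreasing in the variables $\xi_j$ and $-\xi_j'$. For this sequence

$$\varrho_k=2(1-p)^{L+k}\left(1-(1-p)^{L-k}\right),\qquad0\le k<L,$$

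and $\varrho_k=0$ for $k\ge L$. Thus $c_k\le L/n\le KL^{-a}$ for $1\le k<L$, and $D\ge cL^2/n\ge cn^{-(a-1)/(a+1)}$. With probability at least $1-4np=3/4$ we have $\eta_1=\dots=\eta_n=0$. So the total variation distance is at most $1/4$.

*Weak correlation.* Take $N=\delta=1$, $L=\lceil n^{1/(2a-1)}\rceil$ and $v=\min(K,1/2)L^{-a}$. With new independent standard gaussian variables $\zeta_i'$, compare $\eta_i=\mathrm{sign}(\zeta_i')$ with

$$\eta_i=\mathrm{sign}\left(\sqrt{1-v}\,\zeta_i'+\sqrt v\,Y_i^L\right).$$

Both choices give sequences in $\mathcal P(a,K)$, and $D\ge cvL\ge cn^{-(a-1)/(2a-1)}$.

The covariance matrix of the second gaussian sample is $\mathrm{Id}+M$, where $M$ has operator norm at most $vL\le1/2$ and $\mathrm{tr}\,M^2\le2nLv^2$. Its Kullback divergence from the first is

$$\tfrac12\left(\mathrm{tr}\,M-\log\det(\mathrm{Id}+M)\right)\le\tfrac12\mathrm{tr}\,M^2\le nLv^2\le\tfrac14.$$

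By Pinsker's inequality the total variation distance is less than $1/2$.

Taking the largest of these lower bounds proves the theorem. ■

Theorems 2, 3 and 4 establish (1) and (2). Finally, we show that weighting the lags is not enough.

**Theorem 5** *Let $a>4/3$ and $K>0$. For any deterministic real weights $w_k=w_{k,n}$, the estimator*

$$\widetilde\Gamma(s,t)=s\wedge t-st+\sum_{k=1}^{n-1}w_k\left(\widehat\varphi_{k,n}(s,t)+\widehat\varphi_{k,n}(t,s)\right)$$

*satisfies, for all large $n$ and with $c=c(a,K)>0$,*

$$\sup_{\mathcal P(a,K)}\mathrm E\|\widetilde\Gamma-\Gamma\|_2^2\ge c\,n^{-(3a-4)/(3a-2)}.$$

*The exponent $(3a-4)/(3a-2)$ is strictly smaller than $2\kappa(a)$.*

**Proof:** Let $L=\lceil n^{2/(3a-2)}\rceil$ and $f_i(s)=I_{[0,s]}(X_i)-s$. The summands of $\widehat\varphi_{k,n}(s,t)$ are

$$f_i(s)f_{i+k}(t)+tf_i(s)+sf_{i+k}(t).$$

For independent observations, the symmetrized products belonging to different pairs $\{i,i+k\}$ are orthogonal to each other and to the linear terms. Each has integrated second moment at least $1/18$. Hence the MISE is at least $\sum w_k^2/(18n)$. This proves the bound if $\sum w_k^2\ge L/200$.

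Otherwise use the construction with $\eta_i=\mathrm{sign}(Y_i^L)$, $N=1$, and the largest dyadic $\delta\le1$ with $\delta^4\le KL^{-a}$. Then

$$\sum_{k=1}^{L-1}\varrho_k\ge\frac L7,\qquad\Big|\sum_{k=1}^{L-1}w_k\varrho_k\Big|\le\Big(L\sum w_k^2\Big)^{1/2}\le\frac L{14}.$$

By (20), the integrated squared bias is at least $cL^2\delta^6\ge cL^{2-3a/2}$, which again gives the bound.

The last assertion amounts to $3a-2>2$, $3a^2-9a+8>0$ and $a>0$, one inequality for each expression in (1). All three hold for $a>4/3$. ■

## References

[1] Berkes, I., Horváth, L., Rice, G. (2016). On the asymptotic normality of kernel estimators of the long run covariance of functional time series. J. Multivariate Anal. 144, 150-175.

[2] Birkel, T. (1988). Moment bounds for associated sequences. Ann. Probab. 16, 1184-1193.

[3] Bulinski, A., Shashkin, A. (2007). Limit Theorems for Associated Random Fields and Related Systems. World Scientific, Singapore.

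[4] Demichev, V. (2014). An optimal estimate for the covariance of indicator functions of associated random variables. Theory Probab. Appl. 58, 675-683.

[5] Donoho, D. L., Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probab. Theory Related Fields 99, 277-303.

[6] Esary, J. D., Proschan, F., Walkup, D. W. (1967). Association of random variables, with applications. Ann. Math. Statist. 38, 1466-1474.

[7] Fuk, D. Kh., Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. Theory Probab. Appl. 16, 643-660.

[8] Henriques, C., Oliveira, P. E. Covariance estimation for associated random variables. Preprint.

[9] Henriques, C., Oliveira, P. E. (2006). Convergence rates for the estimation of two-dimensional distribution functions under association and estimation of the covariance of the limit empirical process. J. Nonparametr. Stat. 18, 119-128.

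[10] Henriques, C., Oliveira, P. E. (2008). Strong convergence rates for the estimation of a covariance operator for associated samples. Stat. Inference Stoch. Process. 11, 77-91.

[11] Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. Studia Math. 52, 159-186.

[12] Indyk, P., Woodruff, D. (2005). Optimal approximations of the frequency moments of data streams. Proc. 37th ACM Symposium on Theory of Computing, 202-208.

[13] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 454-466.

[14] Louhichi, S. (2000). Weak convergence for empirical processes of associated sequences. Ann. Inst. H. Poincaré Probab. Statist. 36, 547-567.

[15] Morel, B., Suquet, C. (2002). Hilbertian invariance principles for the empirical process under association. Math. Methods Statist. 11, 203-220.

[16] Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. Inequalities in Statistics and Probability, IMS Lecture Notes - Monograph Series 5, 127-140.

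[17] Oliveira, P. E., Suquet, C. (1995). $L^2[0,1]$ weak convergence of the empirical process for dependent variables. Wavelets and Statistics, Lecture Notes in Statistics 103, 331-344.

[18] Peligrad, M., Suresh, R. (1995). Estimation of variance of partial sums of an associated sequence of random variables. Stochastic Process. Appl. 56, 307-319.

[19] Politis, D. N., Romano, J. P. (1995). Bias-corrected nonparametric spectral estimation. J. Time Ser. Anal. 16, 67-103.

[20] Shao, Q. M., Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. Ann. Probab. 24, 2098-2127.

[21] Tsybakov, A. B. (2009). Introduction to Nonparametric Estimation. Springer, New York.

[22] Watson, G. S. (1961). Goodness-of-fit tests on a circle. Biometrika 48, 109-114.

[23] Yu, H. (1993). A Glivenko-Cantelli lemma and weak convergence for empirical processes of associated sequences. Probab. Theory Related Fields 95, 357-370.
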